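# Projection-free Adaptive Regret with Logarithmically Many Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization can be carried out with a membership oracle in place of projections. Lu, Brukhim, Gradu and Hazan [LBGH23] obtained near-optimal adaptive regret in this model at two costs: $\tilde O(d)$ queries per round, and a factor in the regret that grows with the asphericity $\kappa$ of the domain. Both costs are polynomial in $d$ already for the $\ell_1$ ball.

We show that both can be reduced exponentially on the unit ball of an arbitrary unknown symmetric norm. With $O(\log dT)$ queries and near-linear time per round, $\kappa$ is replaced by $O(\sqrt{\log d})$. A single query per round gives the optimal adaptive rates up to factors polylogarithmic in $dT$.

We also determine how far this improvement goes. If the coordinates fall into exchangeable classes of sizes $d_1,\dots,d_m$, the dimension is replaced by $\Lambda=\sum_j\log_2(2d_j)$. For bounded $\kappa$ and an average of $q$ queries per round, the minimax regret on intervals of length $k$ is $\Theta(\min\{k,\sqrt{k\Lambda/q}\})$. This holds for $q\lesssim\Lambda$, $k\lesssim\Lambda^{3/2}/q$, and horizons up to exponential in $\Lambda$. Cyclic symmetry and row-column symmetry give no saving at all.

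## 1 Introduction

We study how many membership queries an online learner needs in order to keep up with a changing environment. The learner must play inside an unknown convex set $\mathcal K\subset\mathbb R^d$ and have small regret on every interval of time.

The algorithm of [LBGH23], which builds on [Mha22], does two things in each round. It pulls its iterate toward the origin until the iterate is feasible, which loses the ratio $\kappa$ between the outer and inner radii of $\mathcal K$. It then estimates all $d$ partial derivatives of the Minkowski functional, which takes $O(d\log T)$ queries. That paper ends by asking whether fewer queries suffice.

Many standard domains treat their coordinates alike. Examples are the balls of $\ell_p$, Orlicz, top-$k$ and $k$-support norms, together with their sums and intersections. On such domains we show that both steps can be replaced by much cheaper ones, even when nothing about $\mathcal K$ is known beyond its symmetry and an outer radius.

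### 1.1 Summary of results

Our upper bounds rest on two observations. First, there is a curve through each point, the same for all symmetric sets, whose first feasible point is an $O(\sqrt{\log d})$-approximate Euclidean projection. Second, the gradient of a permutation-invariant convex function is a sorted vector. We show that a sorted vector has an unbiased estimate of bounded norm that takes only $O(\log d)$ comparisons. Table 1 gives the consequences.

| Algorithm | Domain | Queries per round | Regret on length $k$ (convex) | Regret (strongly convex) |
|---|---|---|---|---|
| [LBGH23] | general | $\tilde O(d)$ | $\kappa\sqrt{k\log T}$ | $\kappa^2\log^2T$ |
| This paper | exchangeable classes | $O(\Lambda+\log T)$ | $\kappa\sqrt{k\log T}$ | $\kappa^2\log^2T$ |
| This paper | symmetric | $O(\log dT)$ | $\sqrt{k\log d\log T}$ | $\log d\log^2T$ |
| This paper | symmetric | $\log^{O(1)}(dT)$ | $\sqrt{k\log T}$ | $\log^2T$ |
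| This paper | symmetric | $1$ | $\sqrt k\log^{3/2}(dT)$ | $\log^4(dT)$ |

*Table 1. Expected regret up to absolute constants, in units of $GD$ and $G^2/\lambda$ respectively.*

The lower bound (Theorem 9) shows that $\Lambda$ is the right parameter. In the range stated in the abstract, it matches our trade-off between queries and regret up to constants. It constrains only the total number of queries, so the cost cannot be amortized over a long run. The two extreme cases are $\Lambda=d$, which is the general setting of [LBGH23], and $\Lambda=\log_2(2d)$.

The same theorem shows that the kind of symmetry matters. For dimension-free adaptive regret, sets invariant under cyclic shifts need $\tilde\Omega(d)$ queries per round. So do sets of matrices invariant under row and column permutations. Sets with exchangeable $\ell$-tuples of coordinates need $\tilde\Omega(d^{1-4/\ell})$.

### 1.2 Related work

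Adaptive regret is due to [HS09], and its interval-dependent form to [DGSS15]. Garber and Kretzu [GK22] gave the first projection-free guarantees. Tight trade-offs for linear optimization oracles were recently proved in [Agg26, WGKT26].

**Membership oracles.** A separation query can be simulated by $\tilde O(d)$ membership queries [LSV18]. We use the random perturbation and finite differences of that work. Sampling a single coordinate lowers the count to $\tilde O(1)$ per round, but multiplies the regret by $\sqrt d$ [Mha22]. With a separation oracle, Mhammedi [Mha24] obtains static regret $\tilde O(\sqrt{dT}+\kappa d)$. Our reduction to learning on a ball follows [CO18, Mha22, LBGH23].

Vempala [Vem26] proved a nearly quadratic membership lower bound for one linear optimization, on bodies with polynomially large $\kappa$. See [Ker26, ZZQL26] for function-value oracles. Our lower bound has constant $\kappa$, respects a prescribed symmetry group, and grows linearly with the horizon. Its counting step is inspired by the orthogonal vector game of [MSSV22].

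**Symmetric norms.** Grouping sorted coordinates into geometric levels is standard [BBC+17, CS19, KMS23]. It represents vectors to accuracy $\varepsilon$ with about $(\log d)/\varepsilon$ parameters, which is polynomial in $T$ at the accuracy needed here. Our sampler removes the discretization bias by randomized truncation, in the manner of [RG15].

Our curve is a proximal path of the sorted $\ell_1$ norm [BBS+15]. The property we need from it (Lemma 3) belongs to the theory of least majorized elements [Fuj80, Vu18, Sch25], and we do not claim it as new.

## 2 Preliminaries

In round $t\le T$ the learner picks $x_t\in\mathcal K$ and then sees a convex loss $f_t:\mathbb R^d\to\mathbb R$. The losses are fixed in advance, and $T\ge2$. The learner may randomize but must always be feasible. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathcal B$ for the Euclidean unit ball.

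### 2.1 Adaptive regret and the oracle

For an interval $I\subseteq[T]$, let
$$\mathrm{Regret}_I=\sum_{t\in I}f_t(x_t)-\min_{x\in\mathcal K}\sum_{t\in I}f_t(x),\qquad \text{SA-Regret}(k)=\max_{|I|=k}\mathbb E\,\mathrm{Regret}_I .$$
The learner accesses $\mathcal K$ through exact membership queries, and arithmetic is over the reals.

### 2.2 Assumptions

The parameters below are known to the learner. Assumption 1 holds throughout.

**Assumption 1.** $\mathcal K$ is compact and convex, and $0\in\mathcal K\subseteq D\mathcal B$. On $\mathcal K$, each loss has subgradients of norm at most $G$ and is $\lambda$-strongly convex, where $0\le\lambda\le2G/D$.

The value $\lambda=0$ covers general convex losses. The upper bound on $\lambda$ is automatic when $D$ is the diameter. Our algorithms use one of the next two assumptions.

**Assumption 2 (exchangeable classes).** $r\mathcal B\subseteq\mathcal K$, and $\mathcal K$ is invariant under permutations within given classes of coordinates, of sizes $d_1,\dots,d_m$. We put
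$$\kappa=D/r,\qquad \Lambda=\sum_{j=1}^m\log_2(2d_j).$$

With singleton classes this imposes no symmetry. Note that $\log_2d\le\Lambda\le d$.

**Assumption 3 (symmetric set).** $\mathcal K$ is invariant under all permutations and sign changes of coordinates. Here there is one class, and no inner radius is needed.

Call $w$ *sorted* if $w_1\ge\dots\ge w_d\ge0$. Let $\mathrm{top}_j(x)$ be the sum of the $j$ largest values $|x_i|$. Let $W(w)$ be the convex hull of the signed permutations of $w$. We use two classical facts [MOA11]:
$$x\in W(w)\iff \mathrm{top}_j(x)\le \mathrm{top}_j(w)\ \text{ for all }j,\tag{1}$$
$$\max_{v\in W(w)}\langle x,v\rangle=\langle x,w\rangle\quad\text{for sorted }x,w.\tag{2}$$
Comparing support functions with (2) gives $W(w+w')=W(w)+W(w')$ for sorted $w,w'$.

## 3 A Projection-free Algorithm with Few Queries

> **Algorithm 1.** Input: an online learner $\mathcal L$ on the ball $D\mathcal B$.
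>
> For $t=1,\dots,T$:
> 1. Receive $y_t$ from $\mathcal L$, and compute $(x_t,\hat s_t)$ from it by Lemma 1.
> 2. Play $x_t$ and observe $g_t\in\partial f_t(x_t)$.
> 3. Give $\mathcal L$ the loss $\hat f_t(y)=\langle g_t+5\rho G\hat s_t,\,y\rangle+\frac\lambda2\|y-y_t\|^2$.

All access to $\mathcal K$ goes through the following lemma.

**Lemma 1.** *Given $y\in D\mathcal B$, at most $Q$ membership queries suffice to compute a point $x\in\mathcal K$, determined by $y$, and a random vector $\hat s$ with $\|\hat s\|\le16$, such that*
$$\|y-x\|\le\rho\Big(\langle\mathbb E\hat s,\,y-x^\star\rangle+\frac{2D}T\Big)\qquad\text{for all }x^\star\in\mathcal K.\tag{3}$$
*This holds with each of the following choices.*

- *(a) Under Assumption 2: $\rho=\kappa$ and $Q=O(\Lambda+\log T)$.*
- *(b) Under Assumption 3: $\rho=\sqrt{1+\frac14\ln d}$ and $Q=O(\log dT)$, with $O(d\log dT)$ arithmetic operations.*
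- *(c) Under Assumption 3: $\rho=\sqrt2$ and $Q=\log^{O(1)}(dT)$.*

The next two subsections give the main ingredients. They are assembled in Appendix A.2.

### 3.1 A regularization for symmetric sets

**Definition 2.** A *regularizer* is a convex, $1$-Lipschitz function $\psi:\mathbb R^d\to[0,\infty)$ that vanishes on $\mathcal K$ and is invariant under permutations within classes. A *path of distortion $\rho$* for $\psi$ is a family of maps $(P_\tau)_{\tau\ge0}$, computable without the oracle, such that
$$P_\tau(y)\in\mathcal K\iff\psi(y)\le\tau,$$
and $\|y-P_\tau(y)\|\le\rho\tau$ whenever these equivalent conditions hold.

Given a path, one query compares $\psi(y)$ with any number.

The Minkowski regularization $\gamma(y)=\inf\{c\ge1:y/c\in\mathcal K\}$ is convex and $1/r$-Lipschitz [LBGH23]. Hence under Assumption 2, $\psi=r(\gamma-1)$ is a regularizer. It has the radial path $P_\tau(y)=y/(1+\tau/r)$, of distortion $\kappa$.

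On symmetric sets we can do better. Let $\Pi_W$ denote Euclidean projection onto $W$. The next lemma is proved in Appendix A.1.

**Lemma 3.** *Under Assumption 3, for sorted $w$ and any $y$,*
$$y\in\mathcal K+W(w)\iff y-\Pi_{W(w)}(y)\in\mathcal K.$$

The point $y-\Pi_{W(w)}(y)$ does not depend on $\mathcal K$. It is the proximal point of the sorted $\ell_1$ norm with weights $w$, and it takes $O(d)$ operations once $|y|$ is sorted [BBS+15].

**Lemma 4.** *Under Assumption 3 there is a regularizer with a path of distortion $\rho=\sqrt{1+\frac14\ln d}$.*

*Proof.* Let $\phi_i=\sqrt i-\sqrt{i-1}$ and $W=W(\phi)$. Since $\mathrm{top}_j(\phi)=\sqrt j$, Cauchy–Schwarz and (1) give $\mathcal B\subseteq W$. For $i\ge2$,
$$\phi_i^2=\Big(\int_{i-1}^i\frac{dt}{2\sqrt t}\Big)^2\le\frac14\ln\frac i{i-1}.$$
So $\|\phi\|\le\rho$ and $W\subseteq\rho\mathcal B$.

Let $\psi(y)=\min\{\tau\ge0:y\in\mathcal K+\tau W\}$. This is the distance to $\mathcal K$ in a symmetric norm dominated by the Euclidean norm, so it is a regularizer. By Lemma 3, $P_\tau(y)=y-\Pi_{\tau W}(y)$ is a path for it, and $y-P_\tau(y)\in\tau W\subseteq\rho\tau\mathcal B$. ∎

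### 3.2 Sampling the gradient

Suppose a regularizer has gradient $s$ at $z$. Let $z'$ be $z$ with two coordinates $i,i'$ of one class exchanged. Convexity gives
$$0=\psi(z')-\psi(z)\ge-(s_i-s_{i'})(z_i-z_{i'}).\tag{4}$$
So the order of the entries of $s$ in each class can be read from $z$. A finite difference then lets one membership query compare an entry $s_i$ with a threshold, unless the two are very close. Few such comparisons are needed.

**Lemma 5.** *Let $\|s\|\le1$, with $s$ nonincreasing in each class. A randomized procedure makes at most $20\Lambda$ comparisons between an entry of $s$ and a threshold, and returns $\hat s$ with*
$$\mathbb E\hat s=s,\qquad\|\hat s\|\le16\ \text{ always}.$$
*For every $\varepsilon\ge0$, the probability that it compares an entry with a threshold within $\varepsilon$ of that entry is at most $12d^2\varepsilon$.*

*Proof.* We estimate the positive part $s^+$ with $10\Lambda$ comparisons, norm at most $8$, and probability at most $6d^2\varepsilon$ of a close comparison. Repeating the procedure for $-s$, in reversed order, and subtracting proves the lemma.

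Index each class from $1$ and split it into blocks $\{2^\ell,\dots,2^{\ell+1}-1\}$. Pad its last block with zeros, which need no comparisons and are dropped from the output. There are $N\le\Lambda$ blocks in total.

*Step 1: an upper envelope.* Draw $\xi$ uniformly from $[1,2]$. In class $j$, start with $\theta=\xi/\sqrt{md_j}$ and visit the blocks from last to first. At block $R$, double $\theta$ as long as the first entry of $R$ exceeds it. Then record $\theta_R=\theta$.

For the block that starts at $2^\ell$, monotonicity gives
$$s^+_{2^\ell}\le\theta_R\le\max\big\{2/\sqrt{md_j},\ 2s^+_{2^\ell}\big\}.$$
Every sorted vector $v$ satisfies
$$\sum_\ell2^\ell v_{2^\ell}^2\le2\|v\|^2,\tag{5}$$
as one sees by comparing $v_{2^\ell}$ with the entries in $(2^{\ell-1},2^\ell]$. Class $j$ has padded length at most $2d_j$. Therefore $\sum_R|R|\theta_R^2\le8+8\|s\|^2\le16$.

Let $s^{(j)}$ be the part of $s$ in class $j$. The number of doublings in that class is at most
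$$1+\tfrac12\log_2d_j+\tfrac12\log_2\big(1+m\|s^{(j)}\|^2\big).$$
By concavity these bounds sum to at most $1.5\Lambda$. So Step 1 uses at most $2.5\Lambda$ comparisons.

*Step 2: truncated binary searches.* For a block $R$ of size $2^\ell$, draw $\tau_R$ uniformly from $(0,\theta_R)$. The entries of $R$ above $\tau_R$ form a prefix $J$, and $\theta_R\mathbf 1_J$ is an unbiased estimate of $s^+$ on $R$.

The binary expansion of $|J|$ cuts $J$ into consecutive pieces $J_0,\dots,J_\ell$ with $|J_n|\in\{0,2^{\ell-n}\}$. Binary search finds these pieces in order, with at most one comparison each. We stop the search at a random depth.

Draw a single $\zeta$ uniformly from $[0,1)$, and give the $i$-th of the $N$ blocks the number $\zeta_R=(\zeta+i/N)\bmod1$. Put $p_n=2^{-n/4}$. Find $J_n$ only if $\zeta_R<p_n$, and output
$$\hat s_R=\theta_R\sum_{n=0}^{\ell}\frac{\mathbb 1[\zeta_R<p_n]}{p_n}\,\mathbf 1_{J_n}.$$
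Each $\zeta_R$ is uniform and independent of the thresholds, so this is still unbiased. The pieces are disjoint, so
$$\|\hat s_R\|^2\le|R|\theta_R^2\sum_n2^{-n/2}\le4|R|\theta_R^2 .$$
The whole output therefore has norm at most $8$.

The numbers $\zeta_R$ are equally spaced, so at most $Np_n+1$ blocks reach depth $n$. There are at most $\Lambda$ depths, and $\sum_np_n<6.3$. So Step 2 uses at most $7.3\Lambda$ comparisons.

*Close comparisons.* A threshold $2^a\xi/\sqrt{md_j}$ of Step 1 has density at most $2^{-a}d$. A union bound over all entries and all $a\ge0$ gives probability at most $4d^2\varepsilon$. Given $\xi$, each $\tau_R$ has density at most $d$, which adds $2d^2\varepsilon$. ∎

## 4 Regret Guarantees and Analysis of Algorithm 1

We use three known deterministic learners for $H$-Lipschitz convex losses on $D\mathcal B$. Each takes $O(d\log T)$ operations per round on the losses $\hat f_t$.

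1. Gradient descent with step size $D/(H\sqrt k)$ has regret $O(HD\sqrt k)$ on every interval of length at most $k$ [Zin03].
2. Coin betting over gradient descent experts has regret $O(HD\sqrt{|I|\log T})$ on every interval $I$ [JOWW17].
3. For $\lambda$-strongly convex losses, pruned follow-the-leading-history has regret $O(H^2\log^2T/\lambda)$ on every interval [HS09, ZYJZ18].

**Theorem 6.** *Take $(\rho,Q)$ from any case of Lemma 1. Algorithm 1 makes at most $Q$ queries per round. With the three learners above, $\mathbb E\,\mathrm{Regret}_I$ is respectively at most*

1. *$O(\rho GD\sqrt k)$ whenever $|I|\le k$, for a prescribed $k$;*
2. *$O(\rho GD\sqrt{|I|\log T})$ for all $I$;*
3. *$O(\rho^2G^2\log^2T/\lambda)$ for all $I$, if $\lambda>0$.*

*Proof.* Fix $x^\star\in\mathcal K$. Since $\|y_t-x^\star\|\le2D$, we have
$$\|x_t-x^\star\|^2\ge\|y_t-x^\star\|^2-4D\|y_t-x_t\|.$$
Let $\mathbb E_t$ denote expectation over $\hat s_t$ given the past. Using $\lambda D\le2G$ and then (3),
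$$\begin{aligned}
f_t(x_t)-f_t(x^\star)&\le\langle g_t,x_t-x^\star\rangle-\tfrac\lambda2\|x_t-x^\star\|^2\\
&\le\langle g_t,y_t-x^\star\rangle-\tfrac\lambda2\|y_t-x^\star\|^2+5G\|y_t-x_t\|\\
&\le\mathbb E_t\big[\hat f_t(y_t)-\hat f_t(x^\star)\big]+10\rho GD/T .
\end{aligned}$$
Each $\hat f_t$ is $\lambda$-strongly convex. On $D\mathcal B$ its gradient has norm at most $G+80\rho G+2\lambda D\le85\rho G$.

Sum over $I$ and apply the guarantee of $\mathcal L$ with $H=85\rho G$. The additive term $10\rho GD$ is absorbed in each bound, using $D\le2G/\lambda$ in the third. ∎

The queries can also be spread over several rounds.

**Theorem 7.** *Let $q>0$ and $B=\lceil Q/q\rceil$. There is an algorithm that makes at most $qT$ queries in total and at most $\lceil q\rceil$ in any round. It satisfies the first two bounds of Theorem 6 multiplied by $O(\sqrt B)$, and the third multiplied by $O(B)$.*

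*Proof.* Divide time into batches of $B$ rounds, and play $0$ in the first. Assign the other batches alternately to two copies of Algorithm 1. A copy treats a batch as a single round whose loss is the sum over the batch, with parameters $BG$ and $B\lambda$. The queries of a copy depend only on its next iterate, so it makes them while the other copy is playing. This respects both budgets.

An interval $I$ consists of an interval of at most $|I|/B$ full batches for each copy, together with at most $\min\{|I|,3B\}$ other rounds. Each of the latter costs at most $2GD$. Apply Theorem 6 to the two copies, with $\lceil k/B\rceil$ in place of $k$ in the first bound. ∎

Taking $q=1$ in case (b) gives the last row of Table 1.

**Remark (matrices).** Cases (b) and (c) extend to convex sets of $n\times n$ matrices invariant under $X\mapsto UXV^\top$ for orthogonal $U,V$. The extra cost is a singular value decomposition per round and the matrix products below.

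The set $\mathcal K_0=\{x:\mathrm{diag}(x)\in\mathcal K\}$ is symmetric. Given $Y=U\mathrm{diag}(y)V^\top$, apply Lemma 1 to $y$ and $\mathcal K_0$, and return $U\mathrm{diag}(x)V^\top$ and $U\mathrm{diag}(\hat s)V^\top$. For $X^\star\in\mathcal K$, the diagonal of $U^\top X^\star V$ lies in $\mathcal K_0$, by averaging over conjugations with diagonal sign matrices. Hence (3) is preserved.

## 5 Matching Lower Bounds

A symmetry group cannot help the learner on a region where no group element increases an inner product. We look for a large cube of this kind.

**Definition 8.** Let $\Gamma$ be a finite group of orthogonal maps. An *ordered cube* of dimension $M$ and width $\varepsilon\in(0,\frac12]$ is a map $\iota(w)=a+\varepsilon Ew$ on $[-1,1]^M$, with $\|a\|=1$, $E^\top a=0$ and $E^\top E=I/M$, such that
$$\langle\iota(v),g\,\iota(w)\rangle\le\langle\iota(v),\iota(w)\rangle\qquad\text{for all }v,w\in[-1,1]^M,\ g\in\Gamma.\tag{6}$$

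**Theorem 9.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose $\Gamma$ has an ordered cube of dimension $M\ge c^{-2}$ and width $\varepsilon$. Let*
$$0<q\le cM,\qquad qk\le cM^{3/2},\qquad 1\le k\le T\le e^{cM}.$$
*For every randomized learner that makes at most $qT$ queries in total, there are a $\Gamma$-invariant convex body $\frac12\mathcal B\subseteq\mathcal K\subseteq2\mathcal B$ and linear $2$-Lipschitz losses for which*
$$\text{SA-Regret}(k)\ge c\,\varepsilon^2\min\big\{k,\sqrt{kM/q}\big\}.$$
*This holds even if the queries are arbitrary yes/no questions about $\mathcal K$.*

For each interval of length $k$ we hide the kernel of a random matrix in one face of $\mathcal K$. Low regret forces the learner to find many nearly independent vectors close to that kernel, and each one costs $\Omega(M)$ bits. We need a standard estimate of Kashin type [Kas77], proved in Appendix A.3.

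**Lemma 10.** *There is $c_0>0$ such that the following holds for large $\mu$ and $\nu=\lfloor c_0\mu\rfloor$. Let $C$ be a $2\nu\times\mu$ matrix with independent entries, each a uniform sign or a standard Gaussian. With probability at least $1-e^{-c_0\mu}$, we have $\|C\|\le3\sqrt\mu$, and $C[-1,1]^\mu$ contains the centered Euclidean ball of radius $\mu/4$.*

*Proof of Theorem 9.* Put
$$\mu=\lfloor M/2\rfloor,\quad\nu=\lfloor c_0\mu\rfloor,\quad J=\lfloor T/k\rfloor,\quad n=\lceil2qk/\mu\rceil,\quad\theta=\frac1{4\sqrt n},\quad\omega=\frac{\varepsilon^2}M .$$
For small $c$ we have $n\le k$. Also $qT\le2qkJ\le\mu nJ$. Fix an absolute constant $\beta\in(0,\frac18]$ so small that
$$\big(48^2e\beta^2\mu/\nu\big)^{\nu/2}\le2^{-24\mu}.\tag{7}$$
We write arguments of $\iota$ as pairs in $[-1,1]^\mu\times[-1,1]^\mu$, setting a leftover coordinate to zero.

*Step 1: the instance.* Choose $b_1,\dots,b_J\in\{\pm1\}^\mu$ with pairwise inner products at most $\mu/2$. They exist by Hoeffding's inequality, since $J\le e^{\mu/16}$.

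Draw a uniform sign matrix $U$ and standard Gaussian matrices $A_1,\dots,A_J$, all independent and of size $\nu\times\mu$. Define
$$Z_j=\{w\in[-1,1]^\mu:\ A_jw=0,\ \|Uw\|_\infty\le\theta\mu\},$$
$$\mathcal K=\mathrm{conv}\Big(\tfrac12\mathcal B\ \cup\ \{g\,\iota(b_j,w):\ g\in\Gamma,\ j\le J,\ w\in Z_j\}\Big).$$
This body is invariant. It has the required radii because $\|\iota(\cdot)\|^2\le5/4$.

Split the first $Jk$ rounds into $J$ epochs of length $k$. Split each epoch into $n$ phases of length at least $k/(2n)$. For each phase of epoch $j$, draw a row $u$ of $U$ uniformly and independently, and use the loss
$$f_t(x)=-\langle\iota(b_j,\beta u),x\rangle$$
throughout the phase. Any remaining rounds have zero loss.

Let $\mathcal G$ be the event that the conclusion of Lemma 10 holds for $U$ stacked on $A_j$, for every $j$. For small $c$, $\Pr[\mathcal G]\ge0.9$.

An epoch uses at most $n$ rows, and $\theta\mu\sqrt n=\mu/4$. So on $\mathcal G$ there is $w_j^\star\in Z_j$ with $\langle u,w_j^\star\rangle=\theta\mu$ for every row $u$ used in epoch $j$, and inner product zero with the other rows. The comparator for that epoch is $x_j^\star=\iota(b_j,w_j^\star)$.

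*Step 2: a good play locates a kernel vector.* For $\|v\|_\infty\le\frac12$ and $x\in\mathcal K$,
$$\langle\iota(b_j,v),x\rangle\le1+\omega\mu+\omega\max_{w\in Z_j}\langle v,w\rangle.\tag{8}$$
It suffices to check this on the generators of $\mathcal K$. The maximum is nonnegative because $0\in Z_j$, so points of $\frac12\mathcal B$ satisfy (8). For $x=g\,\iota(b_{j'},w)$, condition (6) bounds the left side by $1+\omega(\langle b_j,b_{j'}\rangle+\langle v,w\rangle)$. If $j'=j$ this gives (8) directly. Otherwise both inner products are at most $\mu/2$.

Let $p=p(x)\in\mathbb R^\mu$ be the fixed linear image of $x$ defined by
$$\langle\iota(b_j,v),x\rangle=\langle\iota(b_j,0),x\rangle+\omega\langle v,p\rangle .$$
Let $w$ be a point of $Z_j$ nearest to $p$ in $\ell_1$. By duality,
$$\max_{\|v\|_\infty\le1/2}\Big(\langle v,p\rangle-\max_{w'\in Z_j}\langle v,w'\rangle\Big)=\tfrac12\|p-w\|_1 .$$
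So (8) yields $\langle\iota(b_j,0),x\rangle\le1+\omega\mu-\frac\omega2\|p-w\|_1$. Also $\langle u,p\rangle\le\langle u,w\rangle+\|p-w\|_1$. Hence, on $\mathcal G$,
$$f_t(x)-f_t(x_j^\star)\ \ge\ \omega\beta\big(\theta\mu-\langle u,w\rangle\big)+\frac\omega4\|p-w\|_1 .\tag{9}$$
Both terms on the right are nonnegative.

Call a phase *won* if some play in it has $f_t(x_t)-f_t(x_j^\star)\le\omega\beta\theta\mu/2$. For the first such play, (9) gives
$$\langle u,w\rangle\ge\theta\mu/2,\qquad\|p-w\|_1\le2\beta\theta\mu .$$
Round each entry of $(w-p)/(2\beta\theta)$ toward zero, obtaining $z\in\mathbb Z^\mu$ with $\|z\|_1\le\mu$. There are at most $2^\mu\binom{2\mu}\mu\le8^\mu$ such integer vectors.

Call $\tilde w=p+2\beta\theta z$ the *witness* of the phase. Since $\|\tilde w-w\|_\infty\le2\beta\theta$ and $A_jw=0$,
$$\langle u,\tilde w\rangle\ge\theta\mu/4,\qquad\|\tilde w\|\le2\sqrt\mu,\qquad\|A_j\tilde w\|\le6\beta\theta\mu.\tag{10}$$

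*Step 3: most witnesses point in new directions.* For a given phase, let $F$ be the span of the earlier witnesses in its epoch. Call the phase *fresh* if $\|\Pi_Fu\|\le\theta\sqrt\mu/16$.

Condition on matrices in $\mathcal G$, on the learner's coins and on the earlier phases. Then $F$ is fixed and $u$ is still a uniform row, so
$$\mathbb E\|\Pi_Fu\|^2\le\frac{\|U\|^2\dim F}\nu\le\frac{9\mu n}\nu .$$
By Markov's inequality the phase fails to be fresh with probability at most $36864\,n^2/\nu$. Since $n\le1+6c\sqrt M$, this is at most $1/40$ for small $c$. A second use of Markov's inequality shows that, given $\mathcal G$, more than $nJ/4$ phases fail to be fresh with probability at most $0.1$.

If a phase is won and fresh, then (10) gives
$$\frac{\theta\mu}4\le\langle u,\tilde w\rangle\le\frac{\theta\mu}8+\sqrt\mu\ \mathrm{dist}(\tilde w,F).$$
Therefore
$$\mathrm{dist}(\tilde w,F)\ge\theta\sqrt\mu/8.\tag{11}$$

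*Step 4: counting.* Now fix $U$, all the drawn rows and the learner's coins. This fixes the losses, and the $A_j$ remain independent Gaussian matrices.

The *record* of a run consists of the oracle answers and one item per phase. The item is either the symbol "lost", or the first winning round together with its vector $z$. The number of possible records is at most
$$2^{qT}(1+T8^\mu)^{nJ}\le2^{5\mu nJ}.$$
A record determines all plays, and therefore all witnesses.

Fix a record in which at least $nJ/4$ witnesses satisfy (11). Its witnesses are now fixed vectors. Expose their images under the matrices $A_j$ in chronological order. Given the earlier images, $A_j\tilde w$ is Gaussian with covariance $\mathrm{dist}(\tilde w,F)^2I_\nu$.

A standard Gaussian in $\mathbb R^\nu$ lies in a given ball of radius $R$ with probability at most $(eR^2/\nu)^{\nu/2}$, by bounding its density. For a witness satisfying (11), the last inequality of (10) corresponds to $R\le48\beta\sqrt\mu$. By (7) it has conditional probability at most $2^{-24\mu}$. So all witnesses of the record satisfy (10) with probability at most $2^{-6\mu nJ}$.

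Take a union bound over records. The probability that $\mathcal G$ holds and at least $nJ/4$ phases are both won and fresh is at most $2^{-\mu}$.

*Step 5: the regret.* With probability at least $1/2$, the event $\mathcal G$ holds and at least half of the phases are lost. In that case the regrets of the epochs sum to at least
$$\frac{nJ}2\cdot\frac k{2n}\cdot\frac{\omega\beta\theta\mu}2 .$$
By (9) these regrets are nonnegative on all of $\mathcal G$. By averaging, there are an instance in $\mathcal G$ and an epoch whose expected regret over the learner's coins is at least
$$\frac{k\omega\beta\theta\mu}{16}\ge\frac{\beta\varepsilon^2k}{192\sqrt n}.$$
Since $n\le1+6qk/M$, the theorem follows. ∎

It remains to exhibit ordered cubes. The constructions are in Appendix A.4.

**Lemma 11.** *The following groups have ordered cubes with the stated parameters.*

- *(a) Permutations within classes together with all sign changes, when $\Lambda\ge6$: $M\ge\Lambda/9$ and $\varepsilon=1/4$.*
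- *(b) Cyclic shifts, or row and column permutations of square matrices, when $d$ is large: $M\ge d/4$ and $\varepsilon=1/10$.*
- *(c) Permutations of the $n$ tuples in $(\mathbb R^\ell)^n$, for $\ell\ge2$: $M=n$ and $\varepsilon=n^{-1/\ell}/(20\sqrt\ell)$.*

**Corollary 12.** *There is an absolute $c'>0$ such that the following holds. Fix any classes with $\Lambda\ge1/c'$, and let*
$$0<q\le c'\Lambda,\qquad qk\le c'\Lambda^{3/2},\qquad k\le T\le e^{c'\Lambda}.$$
*Over convex losses and sets satisfying Assumption 2 with $\kappa=4$, the minimax value of $\text{SA-Regret}(k)$ with $qT$ queries is*
$$\Theta\Big(GD\min\big\{k,\sqrt{k\Lambda/q}\big\}\Big).$$
*The same is true if the sets are also invariant under sign changes.*

*Proof.* The lower bound is Theorem 9 with Lemma 11(a), after rescaling. For the upper bound, $\log T=O(\Lambda)$ gives $Q=O(\Lambda)$ in Lemma 1(a). Combine the first bound of Theorem 7 with the trivial bound $2GDk$. ∎

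**Corollary 13.** *Let $\Gamma$, $M$, $\varepsilon$ be as in Theorem 9. Let $\alpha\ge1$ and $k=\lceil4\alpha^2/(c^2\varepsilon^4)\rceil\le T\le e^{cM}$. A learner with expected regret at most $\alpha\sqrt{|I|}$ on every interval of every such instance needs $\Omega(\varepsilon^4MT/\alpha^2)$ queries.*

*Proof.* Suppose it makes at most $MT/k$ queries. Theorem 9 with $q=M/k$ gives regret at least $c\varepsilon^2k\ge2\alpha\sqrt k$ on an interval of length $k$, a contradiction. ∎

For the groups of Lemma 11, the average number of queries per round is therefore $\Omega(\Lambda/\alpha^2)$, $\Omega(d/\alpha^2)$ and $\Omega_\ell(d^{1-4/\ell}/\alpha^2)$ respectively.

**Remark (strong convexity).** In the setting of Corollary 12, take $k=\lfloor\Lambda/q\rfloor\le T$ with $\Lambda$ large. The linear instance then forces regret $\Omega(k)$. Adding $\frac\lambda2\|x\|^2$ to each loss reveals nothing about $\mathcal K$, and it changes the regret by at most $2\lambda k$. For a small constant $\lambda$, the adaptive regret for strongly convex losses is thus $\Omega(\Lambda/q)$. This matches Theorem 7 up to $O(\log^2T)$.

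## 6 Conclusion

On symmetric sets, a membership oracle supports the adaptive regret of projection-based methods with only polylogarithmically many queries per round. For sets with exchangeable classes, the cost of dimension-free adaptive regret is governed by $\sum_j\log_2(2d_j)$.

Two questions remain. Our lower bound is tight for intervals up to length of order $\Lambda^{3/2}/q$, and we do not determine the minimax rate beyond that length. We also do not know whether the factor $\sqrt{\log d}$ can be removed while keeping $O(\log dT)$ queries per round.

## References

- [Agg26] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- [BBC+17] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.
- [BBS+15] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
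- [CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- [CS19] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC, 2019.
- [DGSS15] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- [Fuj80] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.
- [GK22] D. Garber, B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [HS09] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- [JOWW17] K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.
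- [Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- [Ker26] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- [KMS23] T. Kesselheim, M. Molinaro, S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. SODA, 2023.
- [LBGH23] Z. Lu, N. Brukhim, P. Gradu, E. Hazan. Projection-free adaptive regret with membership oracles. ALT, 2023. arXiv:2211.12638.
- [LSV18] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
- [Mha22] Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. COLT, 2022.
- [Mha24] Z. Mhammedi. Online convex optimization with a separation oracle. arXiv:2410.02476, 2024.
- [MOA11] A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
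- [MSSV22] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- [RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- [Sch25] M. Schoot Uiterkamp. A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Math. Oper. Res.*, 2025.
- [Vem26] S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
- [Vu18] V. Q. Vu. Computational sufficiency, reflection groups, and generalized lasso penalties. arXiv:1809.02857, 2018.
- [WGKT26] J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
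- [ZYJZ18] L. Zhang, T. Yang, R. Jin, Z.-H. Zhou. Dynamic regret of strongly adaptive methods. ICML, 2018.
- [ZZQL26] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Let $v=\Pi_{W(w)}(y)$ and $x=y-v$. If $x\in\mathcal K$, then $y\in\mathcal K+W(w)$.

Conversely, suppose $y=x'+v'$ with $x'\in\mathcal K$ and $v'\in W(w)$. Applying one signed permutation to all these vectors, we may assume that $x$ is sorted. Put $x_{d+1}=0$. Optimality of the projection and (2) give $\langle x,v\rangle=\langle x,w\rangle$, that is,
$$\sum_j(x_j-x_{j+1})\sum_{i\le j}(w_i-v_i)=0 .$$
By (1) every term is nonnegative. So at each *breakpoint*, meaning an index $j$ with $x_j>x_{j+1}$, we have $\sum_{i\le j}v_i=\mathrm{top}_j(w)\ge\sum_{i\le j}v'_i$. At such an index,
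$$\mathrm{top}_j(x)=\sum_{i\le j}(y_i-v_i)\le\sum_{i\le j}x'_i\le\mathrm{top}_j(x').$$
The inequality $\mathrm{top}_j(x)\le\mathrm{top}_j(x')$ also holds at $j=0$. As a function of $j$, its left side is linear between these indices and constant after the last one. Its right side is concave and nondecreasing. So it holds for all $j$, and (1) gives $x\in W(x')\subseteq\mathcal K$. ∎

### A.2 Proof of Lemma 1

Put $\delta=1/T$.

**Cases (a) and (b).** Use the Minkowski regularizer or the regularizer of Lemma 4, respectively. Since $0\le\psi(y)\le\|y\|$, bisection finds $\tau\in[\psi(y),\psi(y)+\delta D]$ with $O(\log T)$ queries. Return $x=P_\tau(y)\in\mathcal K$. Then
$$\|y-x\|\le\rho(\psi(y)+\delta D).\tag{12}$$
It remains to produce $\hat s$ with $\langle\mathbb E\hat s,y-x^\star\rangle\ge\psi(y)-\delta D$. Set
$$\sigma=\frac{\delta D}{4\sqrt d},\qquad\eta=\frac\delta{3072\,d^3},\qquad h=\eta\sigma .$$
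Draw $z$ uniformly from $y+[-\sigma,\sigma]^d$. Almost surely $z$ has distinct entries and $s=\nabla\psi(z)$ exists. We have $\|s\|\le1$. By (4), ordering each class by decreasing $z_i$ makes $s$ nonincreasing in that class. By convexity and $\psi(x^\star)=0$,
$$\langle s,y-x^\star\rangle\ge\psi(z)-\|y-z\|\ge\psi(y)-\delta D/2.\tag{13}$$

Use bisection to compute $\tilde\psi$ with $|\tilde\psi-\psi(z)|\le\eta h$. This takes $O(\log dT)$ queries. Define, without computing it,
$$\tilde s_i=\frac{\psi(z+he_i)-\tilde\psi}h .$$
At most one query compares $\tilde s_i$ with a given threshold.

The exact difference quotient lies between $\partial_i\psi(z)$ and $\partial_i\psi(z+he_i)$. Integrating in $z_i$ and using that $\psi$ is $1$-Lipschitz,
$$\mathbb E\big[\partial_i\psi(z+he_i)-\partial_i\psi(z)\big]\le\frac{2h}{2\sigma}=\eta .$$
Hence $\mathbb E|\tilde s_i-s_i|\le2\eta$, and $\mathbb E\|\tilde s-s\|_\infty\le2d\eta$.

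Run the procedure of Lemma 5, answering its comparisons with $\tilde s$. Return $0$ if it asks for more than $20\Lambda$ comparisons or produces a vector of norm above $16$. Otherwise return its output as $\hat s$.

Couple this run with the run on $s$ that uses the same coins. They agree unless the latter makes a comparison with gap at most $\|\tilde s-s\|_\infty$. Conditioning on $z$ and using Lemma 5, this has probability at most $24d^3\eta$. Therefore
$$\|\mathbb E\hat s-\mathbb Es\|\le32\cdot24d^3\eta=\delta/4 .$$
Together with (12), (13) and $\|y-x^\star\|\le2D$, this proves (3).

The number of queries is $20\Lambda+O(\log dT)=O(\Lambda+\log T)$. In case (b) we sort $|y|$, $z$ and $|z|$ once. Each query point then takes $O(d)$ operations, because at most one entry changes position.

**Case (c).** Let $L=\lfloor\log_2d\rfloor+1$. For $c\in\mathbb R_+^L$, let
$$w(c)=\sum_{\ell=1}^Lc_\ell\,\mathbf 1_{\{1,\dots,\min(2^\ell-1,\,d)\}} .$$
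These are the sorted vectors that are constant on dyadic blocks. Define
$$\psi(y)=2^{-1/2}\min\{\|w(c)\|:\ c\ge0,\ y\in\mathcal K+W(w(c))\}.$$
By additivity of $W$, the admissible pairs $(y,c)$ form a convex set. So $\psi$ is convex. It is also symmetric and vanishes on $\mathcal K$.

Given any $v$, sort $|v|$ and raise each entry to the first entry of its dyadic block. This gives some $w(c)$ with $v\in W(w(c))$, and $\|w(c)\|\le\sqrt2\|v\|$ by (5). Additivity now yields $\psi(y+v)\le\psi(y)+\|v\|$. So $\psi$ is a regularizer.

For $\|y\|\le2D$ the minimum is attained in $[0,4D]^L$. The admissible $c$ in that box form a convex body that contains $[2D,4D]^L$. By Lemma 3, one query to $\mathcal K$ decides membership in this body.

Weak minimization of a convex function over a centered convex body, given by a membership oracle, takes deterministic oracle-polynomial time [GLS88, Theorem 4.3.13]. Here the dimension is $L$ and the objective is $\sqrt{dL}$-Lipschitz. A point within distance $\eta'$ of the body becomes admissible when $\eta'$ is added to each coordinate, since admissibility is preserved by increasing $c$. So for any $\eta''\in(0,\frac12)$, we find an admissible $c$ within $\eta''D$ of the optimal value with $\log^{O(1)}(d/\eta'')$ queries.

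The point $x=y-\Pi_{W(w(c))}(y)$ lies in $\mathcal K$ and has $\|y-x\|\le\|w(c)\|$. This gives (12) with $\rho=\sqrt2$.

For $\hat s$, repeat the argument of cases (a) and (b). Evaluate $\psi(z)$ and each required $\psi(z+he_i)$ to accuracy $\eta h/2$, and let $\tilde s_i$ be the resulting difference quotient. All these points have norm at most $2D$, and $O(\log d)$ evaluations are needed. ∎

### A.3 Proof of Lemma 10

Fix a unit vector $y\in\mathbb R^{2\nu}$. The entries $X_i$ of $C^\top y$ are independent and $1$-subgaussian, with $\mathbb EX_i^2=1$ and $\mathbb EX_i^4\le3$. Hence $\mathbb E|X_i|\ge3^{-1/2}$ and $\mathbb Ee^{X_i^2/4}\le\sqrt2$.

Independent nonnegative variables $Y_i$ satisfy
$$\Pr\Big[\sum_i Y_i\le\sum_i\mathbb EY_i-t\Big]\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EY_i^2}\Big).$$
This inequality for $Y_i=|X_i|$, and Markov's inequality for $e^{\sum_iX_i^2/4}$, give
$$\Pr\big[\|C^\top y\|_1\le\mu/2\big]\le e^{-\mu/400},\qquad\Pr\big[\|C^\top y\|\ge2\sqrt\mu\big]\le(\sqrt2/e)^\mu .$$
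Take a union bound over a $\frac1{16}$-net of the sphere of size at most $33^{2\nu}$. For small $c_0$, with probability at least $1-e^{-c_0\mu}$ neither event occurs at any point of the net.

In that case $\|C\|\le3\sqrt\mu$, and every unit $y$ has $\|C^\top y\|_1\ge\mu/2-3\mu/16\ge\mu/4$. The function $y\mapsto\|C^\top y\|_1$ is the support function of $C[-1,1]^\mu$, so the inclusion follows. ∎

### A.4 Proof of Lemma 11

**(a)** In each class, take consecutive blocks of sizes $1,4,16,\dots$ for as long as they fit. If class $j$ holds exactly $L$ blocks, then $2d_j\le\frac83(4^L-1)\le8^L$. So there are $N\ge\Lambda/3$ blocks in total. Let $\chi_1,\dots,\chi_N$ be their indicator vectors, normalized to unit length. Put
$$M=\lfloor N/2\rfloor\ge N/3,\qquad a=\frac1{\sqrt N}\sum_{i=1}^N\chi_i,\qquad Ew=\frac1{\sqrt{2M}}\sum_{i=1}^Mw_i(\chi_{2i-1}-\chi_{2i}).$$
For $\varepsilon=1/4$, each $\chi_i$ has coefficient between $\frac2{3\sqrt N}$ and $\frac4{3\sqrt N}$ in $\iota(w)$. Within a class, the entries of $\chi_i$ halve from one block to the next. So $\iota(w)$ is sorted in each class, and (6) follows from (2).

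**A criterion for (b) and (c).** For a coordinate permutation $g$, let $S_g$ be the set of coordinates it moves, and put $t=\|a-ga\|$. Suppose that for every $g\in\Gamma$ and $w\in[-1,1]^M$, the restriction of $\varepsilon Ew$ to $S_g$ has norm at most $t/5$. Then (6) holds. Indeed, with $p=\varepsilon Ev$ and $p'=\varepsilon Ew$,
$$\begin{aligned}\langle a+p,(I-g)(a+p')\rangle&=\tfrac{t^2}2+\langle p,a-ga\rangle+\langle a-g^{-1}a,p'\rangle+\langle p,p'-gp'\rangle\\&\ge t^2\big(\tfrac12-\tfrac25-\tfrac2{25}\big)\ge0,\end{aligned}$$
because the three difference vectors are supported on $S_g$.

**(b)** Draw $a$ uniformly from $\{\pm d^{-1/2}\}^d$. For $g\ne1$, consider the pairs $(i,g(i))$ with $i\in S_g$, and delete one pair from each cycle. What remains is a forest with at least $|S_g|/2$ edges, and disagreements of $a$ along these edges are independent fair coins. By Hoeffding's inequality, $a$ and $ga$ differ in at least $|S_g|/8$ places, except with probability $e^{-|S_g|/16}$.

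For large $d$ these probabilities sum to less than $1$ in both groups:

- There are $d-1$ nontrivial cyclic shifts, and each moves all $d$ coordinates.
- For $n\times n$ matrices, at most $(2n)^j$ group elements move exactly $j$ rows and columns in total, and each of them moves at least $nj/2$ entries.

So we may fix $a$ with $t^2\ge|S_g|/(2d)$ for all $g$.

Choose $M\ge d/4$ disjoint pairs $(i,i')$ with $a_i=a_{i'}$, and let the columns of $E$ be $(e_i-e_{i'})/\sqrt{2M}$. The restriction of $\varepsilon Ew$ to $S_g$ has squared norm at most $2\varepsilon^2|S_g|/d\le4\varepsilon^2t^2$. The criterion holds with $\varepsilon=1/10$.

**(c)** Choose $n$ grid points in $[1,2]^\ell$ with mutual distances at least $\frac12n^{-1/\ell}$. Let $a$ be their concatenation, normalized to unit length. Let $\chi_i\in\mathbb R^\ell$ be a unit vector orthogonal to the $i$-th point, and put $Ew=(w_i\chi_i)_{i\le n}/\sqrt n$.

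If $g$ moves $j$ tuples, then $t\ge n^{-1/\ell}\sqrt{j/n}\big/(4\sqrt\ell)$. The restriction of $\varepsilon Ew$ to $S_g$ has norm at most $\varepsilon\sqrt{j/n}$. The criterion holds with $\varepsilon=n^{-1/\ell}/(20\sqrt\ell)$. ∎
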